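# A BERRY–ESSEEN THEOREM FOR LEAST ABSOLUTE DEVIATIONS AND OTHER NON-SMOOTH CONVEX CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimators of a parameter of fixed dimension which minimize a sum of independent convex functions. Suppose the expected subgradient is linear up to a quadratic error, the asymptotic covariance is non-degenerate, and the subgradients are bounded near the true parameter or satisfy two moment conditions. We show that the normal approximation then has error $O(n^{-1/2})$, uniformly over convex sets. The loss need not be smooth, and no density or Cramér condition is required. For i.i.d. data with bounded subgradients, the bound survives smooth kernel estimation of the nuisance matrix with $h\to0$ and $nh^3\ge\log n$, apart from an explicit effect of the bias.

*Key words and phrases*: Berry–Esseen bound, convex minimization, least absolute deviations, support vector machine, nuisance parameters.

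## 1. Introduction

Let $f_1,\dots,f_n$ be independent random convex functions on $\mathbb R^d$, and let $g_i(t)$ be a jointly measurable subgradient of $f_i$ at $t$. Put

$$Q_n(t)=\frac1n\sum_{i=1}^n f_i(t),\qquad G(t)=\frac1n\sum_{i=1}^n\mathbf Eg_i(t).$$

We wish to estimate a point $t_0$ such that $G(t_0)=0$. The estimate $t_n$ is any measurable minimizer of $Q_n$, defined arbitrarily if there is none. Write

$$D=\nabla G(t_0),\qquad V=\frac1n\sum_{i=1}^n\operatorname{Var}g_i(t_0),\qquad \Sigma=D^{-1}VD^{-1}.\tag{1}$$

In the i.i.d. case, $n^{1/2}(t_n-t_0)\to_dN(0,\Sigma)$ without any smoothness of the $f_i$ (Haberman 1989, Niemiro 1992). If $H$ is a $p\times d$ matrix of rank $p$, tests and confidence regions for $Ht_0$ are based on

$$T_n=n^{1/2}\big(H\widehat D^{-1}\widehat V\widehat D^{-1}H^T\big)^{-1/2}H(t_n-t_0),\tag{2}$$

where $\widehat D$ and $\widehat V$ estimate the nuisance matrices. The Wald statistic is $|T_n|^2$.

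The leading example is the criterion of *least absolute deviations* (LAD) type,

$$f_i(t)=\varrho(Y_i-t^TX_i),\qquad \varrho(s)=\tfrac12|s|+\big(\alpha-\tfrac12\big)s,\qquad 0\le\alpha\le1.\tag{3}$$

It gives the regression quantiles of Koenker and Bassett (1978). With $Y_i=1$ and $\alpha=1$ it gives the perceptron criterion, which is the hinge loss of the linear support vector machine. Niemiro (1995) treated both cases and estimated $D$ by $\widehat D_n(t_n)$, where

$$\widehat D_n(t)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{Y_i-t^TX_i}{h}\Big)X_iX_i^T\tag{4}$$

(see also Powell 1991). He gave a heuristic assessment of the resulting inference. The remainder in the Bahadur representation of $n^{1/2}(t_n-t_0)$ is of order $n^{-1/4}$, as for sample quantiles (Kiefer 1967). He therefore expected a distributional error of that order, against which the error $n^{-2/5}$ of (4) would be minor.

Better rates are known in three situations.

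- If $d=1$, monotonicity reduces the problem to a sum of independent variables and gives the rate $n^{-1/2}$ (Reiss 1974; Bentkus, Bloznelis and Götze 1997).
- If the $f_i$ are smooth, the remainder itself is of order $n^{-1/2}$ (Pfanzagl 1973; Shao and Zhang 2022). The general inequality of Shao and Zhang is linear in the remainder, so it cannot give more than $n^{-1/4}$ for (3).
- In quantile regression there is an exact formula for the density of $t_n$. De Angelis, Hall and Young (1993) obtained expansions for smooth random designs; see also Mammen, Van Keilegom and Yu (2019). Portnoy (2012) approximated the density with relative error $O(n^{-1/2}\log^{3/2}n)$, for a correctly specified model with a bounded fixed design satisfying a condition of Cramér type.

For the support vector machine, Koo, Lee, Kim and Park (2008) gave a Bahadur representation. We know of no bound of order $n^{-1/2}$ for general non-smooth convex criteria in dimension $d\ge2$.

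Our purpose is to prove such a bound. In its simplest form it reads as follows. *Let the $f_i$ be i.i.d., with subgradients bounded by a constant near $t_0$. If $D$ and $V$ are positive definite and $G(t)=D(t-t_0)+O(|t-t_0|^2)$, then*

$$\sup_{A\ \mathrm{convex}}\big|\mathbf P\big(n^{1/2}(t_n-t_0)\in A\big)-\Phi_\Sigma(A)\big|=O(n^{-1/2}).\tag{5}$$

Here $\Phi_\Sigma$ is the law $N(0,\Sigma)$. Smoothness is required only of the expectation $G$, and only at one point. Theorem 1 in Section 2 also allows non-identical distributions and unbounded subgradients, and its rate is sharp. In Section 3 we treat the statistic (2), for i.i.d. data and bounded subgradients. Section 4 verifies the assumptions in regression and discrimination. Throughout, the constants depend on $d$ in a way we do not track. We do not treat the score statistic that Niemiro also considered.

The proof does not use a Bahadur representation. We perturb the estimating equation by a vector of order $1/n$ and write the law of the solution as an integral of a Hessian determinant. This is the Kac–Rice approach, used for densities of M-estimators by Skovgaard (1990) and by Almudevar, Field and Robinson (2000). In our argument convexity takes the place of their regularity assumptions. It makes all terms of the determinant non-negative and bounds their integrals by oscillations of subgradients. It also lets us remove the perturbation, through Minty's (1962) parametrization of a monotone graph (see also Alberti and Ambrosio 1999).

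We write $|\cdot|$ for the euclidean norm of a vector or matrix, $\langle u\rangle=1+|u|$, and $\phi_V$ for the density of $\Phi_V$. All sets $A$ are Borel.

## 2. Normal approximation

Fix $M\ge1$ and $0<\beta\le1$. Put

$$L_i^0=\sup_{|t-t_0|<1/M}|g_i(t)|,\qquad L_i=L_i^0+\mathbf EL_i^0,\qquad \omega_i(r)=\sup_{|t-t_0|<r}|g_i(t)-g_i(t_0)|.$$

The suprema are Lipschitz constants of convex functions, so they are measurable. Our assumptions are the following.

**A1.** $|G(t)-D(t-t_0)|\le M|t-t_0|^{1+\beta}$ for $|t-t_0|<1/M$.

**A2.** The symmetric matrices $D$ and $V$ have eigenvalues in $[1/M,M]$.

**A3.** $n^{-1}\sum\mathbf EL_i^3\le M$.

**A4.** $n^{-1}\sum\mathbf EL_i\omega_i(r)\le Mr^\beta$ for $0<r\le1/M$.

The distributions may depend on $n$. In this section $C$ and $c$ denote positive constants depending only on $d$, $M$ and $\beta$, and $n$ is assumed to exceed such a constant.

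LEMMA 1. *Under* **A1** *and* **A2**, $n^{-1}\sum\mathbf E\omega_i(r)\le Cr$ *for* $r\le c$. *Hence, if* $L_i\le M$ *for all* $i$, *then* **A3** *and* **A4** *hold with a larger* $M$.

Proof. Let $t_0=0$. The function $\tilde f(t)=f_i(t)-f_i(0)-g_i(0)^Tt$ is convex and non-negative, with subgradient $\tilde g=g_i-g_i(0)$. Therefore $r\omega_i(r)\le\sup_{|t|\le2r}\tilde f(t)$. The ball $|t|\le2r$ lies in the convex hull of the $2d$ points $x=\pm2\sqrt d\,re_j$, and $\tilde f(x)\le x^T\tilde g(x)$. Thus $r\omega_i(r)\le\sum_xx^T\tilde g(x)$. The average expectation of the right hand side is $\sum_xx^TG(x)\le Cr^2$. ■

After an affine change of parameter, which only alters $M$, we may assume that $t_0=0$ and $D=\mathrm{Id}$. Then $\Sigma=V$. Put

$$u_n=n^{1/2}t_n,\quad \ell_i=n^{-1/2}L_i,\quad \delta=n^{-\beta/2},\quad R_n=\log^2n,\quad B=\{|u|\le7R_n\}.$$

Let $\kappa$ be a smooth symmetric probability density supported in $|v|\le n^{-2}/2$. Define

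$$F_i(u)=1\{\ell_i\le1\}\int f_i\big(n^{-1/2}(u+v)\big)\kappa(v)\,dv,\qquad \xi_i=\nabla F_i,$$

and let $F=\sum F_i$, $S=\sum\xi_i$ and $\bar S=\mathbf ES$. The functions $F_i$ are smooth and convex. Put also

$$a_i=1\{\ell_i\le1\}n^{-1/2}g_i(0),\qquad o_i(R)=1\{\ell_i\le1\}n^{-1/2}\omega_i(2Rn^{-1/2}).$$

For $1\le R\le14R_n$ and $|u|\le R$ we have

$$|\xi_i(u)|\le\ell_i\wedge1,\qquad|\xi_i(u)-a_i|\le o_i(R)\le2(\ell_i\wedge1),\tag{6}$$

$$\sum\mathbf Eo_i(R)\le CR,\qquad\sum\mathbf E\ell_io_i(R)\le C\delta R,\qquad\sum\mathbf E\ell_i^3\le Cn^{-1/2},\tag{7}$$

$$|\bar S(u)-u|\le C\delta\langle u\rangle^2,\qquad|\operatorname{Var}S(u)-V|\le C\delta\langle u\rangle.\tag{8}$$

Indeed, (6) is immediate, and (7) restates Lemma 1, **A4** and **A3**. Truncation changes the mean and variance in (8) by at most $C\sum\mathbf E\ell_i^3$. The bound on the mean then follows from **A1**. The bound on the variance follows from $|\operatorname{Var}\xi_i(u)-\operatorname{Var}a_i|\le2\mathbf E\ell_io_i(R)$.

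We will often use the following formula. If $\xi$ is the gradient of a smooth convex function and $q\ge0$, then

$$\int_Aq(\xi(u))\det\nabla\xi(u)\,du=\int_{\xi(A)}q(y)\,dy.\tag{9}$$

This is the area formula with multiplicity one. The fibres of $\xi$ are convex, so the fibre over a regular value has at most one point, and almost all values are regular.

Let $k=d+2$. Fix a probability density $\eta$ in the Schwartz class whose Fourier transform vanishes outside the unit ball. Let $\eta^*$ be the convolution of $\eta$ with the density proportional to $\langle y\rangle^{-k-d-1}$. Both $\eta$ and $\eta^*$ have finite $k$th moments and Fourier transforms supported in the unit ball. Moreover, $\eta^*(y)\ge c\langle y\rangle^{-k-d-1}$.

Put $\varepsilon=C_1n^{-1/2}$, where $C_1\ge1$ is a sufficiently large constant. Write $\eta_\varepsilon(y)=\varepsilon^{-d}\eta(y/\varepsilon)$, and define $\eta^*_\varepsilon$ similarly. We introduce two random and two non-random measures, all concentrated on $B$:

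$$d\mu=\eta_\varepsilon(S)\det\nabla S\,du,\qquad d\mu^*=\eta^*_\varepsilon(S)\det(\mathrm{Id}+\nabla S)\,du,$$

$$d\bar\mu=\phi_V(\bar S)\det\nabla\bar S\,du,\qquad d\nu=\langle u\rangle^{-k}\det(\mathrm{Id}+\nabla\bar S)\,du.$$

By (9), $\mu(B)\le1$. One can think of $\mu$ as the law, given the data, of the solution of $S(u)=y$ when $y$ has density $\eta_\varepsilon$. Finally, define the boundary layer

$$\partial_sA=\{u:\operatorname{dist}(u,\partial A)\le s\langle u\rangle^2\}.$$

The normal approximation will follow from three statements.

**I.** There is an event $\Omega$ with $\mathbf P(\Omega)\ge1-C\delta$ on which $u_n\in B$ and
$$|1_A(v)-\mu(A)|\le C\mu^*(\partial_{25s}A)+C\varepsilon$$
for all $A$, all $s\ge\varepsilon$ and all $v$ with $|v-u_n|\le s\langle u_n\rangle^2$.

**II.** For all $A$, $|\mathbf E\mu(A)-\bar\mu(A)|\le C\delta$ and $\mathbf E\mu^*(A)\le C\nu(A)+C\delta$.

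**III.** We have $\nu(B)\le C$. For convex $A$ and $s\ge0$, $\nu(\partial_sA)\le C(s+\delta)$ and $|\bar\mu(A)-\Phi_V(A)|\le C\delta$.

Statement **I** replaces the monotonicity argument that is available when $d=1$.

LEMMA 2. *Statement* **I** *holds.*

Proof. Choose an $R_n/4$-net of the sphere $|x|=R_n$ with at most $C$ points. Let $\Omega$ be the event that all $\ell_i\le1$ and that $|S(x)-x|\le R_n/4$ on the net. By (6)–(8) and Bernstein's inequality, $\mathbf P(\Omega)\ge1-C\delta$. We work on $\Omega$.

Let $|y|\le R_n/4$ and $F_y(u)=F(u)-y^Tu$. For $u\ne0$, take a net point $x$ within $R_n/4$ of $R_nu/|u|$. Then

$$F_y(u)-F_y(x)\ge(S(x)-y)^T(u-x)\ge\tfrac14R_n(|u|-6R_n).\tag{10}$$

Consequently, the equation $S(u)=y$ has a solution, and all its solutions satisfy $|u|\le6R_n$.

Let $F^0(u)=nQ_n(n^{-1/2}u)$. Jensen's inequality gives $F^0\le F$ everywhere, and $\ell_i\le1$ gives $F\le F^0+1/(2n)$ on $B$. By (10) with $y=0$, the minimum of $F^0$ over $B$ is not attained on $\partial B$. Hence $Q_n$ has a minimizer and $u_n\in B$.

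Let $u^*$ minimize $F(u)+|u-u_n|^2/2$. Since

$$F(u^*)+\tfrac12|u^*-u_n|^2\le F(u_n)\le F^0(u_n)+\tfrac1{2n}\le F(u^*)+\tfrac1{2n},$$

we have $|S(u^*)|=|u^*-u_n|\le\varepsilon$. In particular, $|v-u^*|\le5s\langle u^*\rangle^2$. Put

$$\rho=\min\big(R_n/4,\ \inf\{|S(u)|:u\in\partial_{5s}A\}\big).$$

We claim that

$$|1_A(v)-\mu(A)|\le C(1+\rho/\varepsilon)^{-k-d-1}.\tag{11}$$

This is trivial if $\rho\le\varepsilon$. Otherwise let $\varepsilon\le r<\rho$. The map $S$ sends the compact set $E=\{|S|\le r\}\subset B$ onto a ball and has convex fibres, so $E$ is connected. The set $E$ contains $u^*$ and does not meet $\partial_{5s}A$. Therefore $1_A$ is constant on $E\cup\{v\}$. By (9), $\mu(E)=\int_{|y|\le r}\eta_\varepsilon$. The left hand side of (11) is thus at most $\int_{|y|>r}\eta_\varepsilon$, and (11) follows as $r\uparrow\rho$.

If $\rho=R_n/4$, the right hand side of (11) is at most $C\varepsilon$. If not, there is $u'\in\partial_{5s}A$ with $|u'|\le6R_n$ and $|S(u')|=\rho$. The map $\Pi(u)=u+S(u)$ is a diffeomorphism of $\mathbb R^d$, and monotonicity of $S$ gives

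$$|u-u'|^2+|S(u)-S(u')|^2\le|\Pi(u)-\Pi(u')|^2.$$

Hence the set $E'=\{u:|\Pi(u)-\Pi(u')|\le\varepsilon\}$ lies in $B\cap\partial_{25s}A$, and $|S|\le\rho+\varepsilon$ on it. The integral of $\det(\mathrm{Id}+\nabla S)$ over $E'$ is the volume of a ball of radius $\varepsilon$. Thus

$$\mu^*(\partial_{25s}A)\ge\mu^*(E')\ge c(1+\rho/\varepsilon)^{-k-d-1}.$$

Together with (11), this proves **I**. ■

Two lemmas prepare for **II**. The first is a smoothed local limit theorem of a classical kind (compare Stone 1965, and Bhattacharya and Ranga Rao 1976).

LEMMA 3. *Let $\zeta=\sum\zeta_i$ be a finite sum of independent vectors with $|\zeta_i|\le1$. Suppose $V'=\operatorname{Var}\zeta$ has eigenvalues in $[1/M',M']$. There is $C_0=C_0(d,M')$ such that, if $C_0\sum\mathbf E|\zeta_i|^3\le\varepsilon\le1/C_0$, then for all $y$,*

$$|\mathbf E\eta_\varepsilon(\zeta+y)-\phi_{V'}(\mathbf E\zeta+y)|\le C_0\varepsilon\langle\mathbf E\zeta+y\rangle^{-k}.$$

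*The same holds for $\eta^*$.*

Proof. Centre the summands, so that $|\zeta_i|\le2$. Put $b_i=\mathbf E|\zeta_i|^3$ and $V_i=\operatorname{Var}\zeta_i$. Then $\sum b_i\le8\varepsilon/C_0$ and $|V_i|\le b_i^{2/3}$. In this proof constants depend on $d$ and $M'$.

For $z\in\mathbb C^d$ with $|\operatorname{Re}z|\le1$, let $\varphi_i(z)=\mathbf E\exp(z^T\zeta_i)$ and $\gamma_i(z)=\exp(z^TV_iz/2)$. Taylor's formula gives $|\varphi_i-\gamma_i|\le C|z|^3b_i$. If $\zeta_i'$ is an independent copy of $\zeta_i$, it also gives

$$|\varphi_i(z)|^2=\mathbf E\exp(z^T\zeta_i+\bar z^T\zeta_i')\le\exp\big(\operatorname{Re}z^TV_iz+C|z|^3b_i\big).$$

The same bound holds for $|\gamma_i|^2$. Let $\varphi=\prod\varphi_i$ and $\gamma=\prod\gamma_i$, and replace the factors one at a time. For large $C_0$ and $|\operatorname{Im}z|\le2/\varepsilon$ we get

$$|\varphi(z)-\gamma(z)|\le C\varepsilon\exp(-c|\operatorname{Im}z|^2).$$

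By Cauchy's inequalities, a bound of this form holds for all derivatives of order at most $k$ at $z=\sqrt{-1}\,\theta$, where $|\theta|\le1/\varepsilon$. Write

$$\hat\eta(\varepsilon\theta)\varphi-\gamma=\hat\eta(\varepsilon\theta)(\varphi-\gamma)+(\hat\eta(\varepsilon\theta)-1)\gamma.$$

This function of $\theta$ and its derivatives up to order $k$ have $L^1$ norms at most $C\varepsilon$. Fourier inversion completes the proof. ■

Let $\operatorname{Det}(H_1,\dots,H_d)$ denote the mixed discriminant, that is, the symmetric multilinear form with $\operatorname{Det}(H,\dots,H)=\det H$. For $H_j=x_jx_j^T$ it equals $\det(x_1,\dots,x_d)^2/d!$. Hence it is non-negative on positive semidefinite matrices. The next lemma is an elementary real analogue of the inequality of Chern, Levine and Nirenberg (1969).

LEMMA 4. *Let $\xi_1,\dots,\xi_d$ be gradients of smooth convex functions on a ball $U$. If $\xi_j(U)$ lies in a ball of radius $r_j$ for each $j$, then*

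$$\int_U\operatorname{Det}(\nabla\xi_1,\dots,\nabla\xi_d)\,du\le Cr_1\cdots r_d.$$

Proof. By homogeneity, assume all $r_j=1$. By positivity, the integrand is at most $\det\nabla(\xi_1+\dots+\xi_d)$. By (9), the integral of this determinant is at most the volume of a ball of radius $d$. ■

LEMMA 5. *Statement* **II** *holds.*

Proof. Take $\lambda=0$ for $\mu$ and $\lambda=1$ for $\mu^*$. Let $H_i$ be the derivative of $\xi_i(u)+\lambda u/n$. Then

$$\det(\lambda\,\mathrm{Id}+\nabla S)=\sum_{\mathbf i}J_{\mathbf i},\qquad J_{\mathbf i}=\operatorname{Det}(H_{i_1},\dots,H_{i_d})\ge0,\tag{12}$$

where $\mathbf i$ runs over $\{1,\dots,n\}^d$. Put $r_i(R)=o_i(R)+R/n$. By Lemma 4,

$$\int_B\langle u\rangle^{-k}J_{\mathbf i}\,du\le C\sum_RR^{-k}\prod_{j=1}^dr_{i_j}(R),\tag{13}$$

where $R$ runs over the powers of $2$ in $[1,14R_n]$. From (6) and (7) we obtain

$$\sum_i\mathbf Er_i\le CR,\qquad\sum_i\mathbf E\ell_ir_i\le C\delta R,\qquad\sum_i\mathbf Er_i^m\le C\delta R\quad(2\le m\le d).\tag{14}$$

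Let $\mathbf E_{\mathbf i}$ denote expectation given the observations with indices in $\mathbf i$. Fixing observation $i$ shifts the mean of $S(u)$ by at most $\ell_i\wedge2$. It changes the variance by at most $\mathbf E|\xi_i(u)|^2\le\ell_i\wedge Cn^{-1/3}$. Apply Lemma 3 to the remaining observations and use (8). For $u\in B$ this gives

$$\mathbf E_{\mathbf i}\eta_\varepsilon(S(u))+\mathbf E_{\mathbf i}\eta^*_\varepsilon(S(u))\le C\langle u\rangle^{-k},\tag{15}$$

$$\big|\mathbf E_{\mathbf i}\eta_\varepsilon(S(u))-\phi_V(\bar S(u))\big|\le C\Big(\delta+\sum_j\ell_{i_j}\Big)\langle u\rangle^{-k}.\tag{16}$$

Consider first the tuples with a repeated index, grouped by their pattern of coincidences. Suppose a pattern has multiplicities $m_1,\dots,m_l$. By independence, (13) and (15), it contributes at most

$$C\sum_RR^{-k}\prod_{j=1}^l\sum_i\mathbf Er_i(R)^{m_j}\le C\delta\sum_RR^{d-k}\le C\delta$$

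to $\mathbf E\mu(B)$ or $\mathbf E\mu^*(B)$. Here we used (14) and the fact that some $m_j\ge2$. Expand $\det\nabla\bar S$ in the same way. Since $(\mathbf Er_i)^m\le\mathbf Er_i^m$, these tuples also contribute at most $C\delta$ to $\bar\mu(B)$.

For a tuple of distinct indices, $\mathbf EJ_{\mathbf i}=\operatorname{Det}(\mathbf EH_{i_1},\dots,\mathbf EH_{i_d})$. These terms sum to at most $\det(\lambda\,\mathrm{Id}+\nabla\bar S)$, so (15) gives the assertion about $\mu^*$. By (13), (14) and (16), their contributions to $\mathbf E\mu(A)$ and $\bar\mu(A)$ differ by at most

$$C\sum_RR^{-k}\Big[\delta\Big(\sum_i\mathbf Er_i\Big)^d+\Big(\sum_i\mathbf E\ell_ir_i\Big)\Big(\sum_i\mathbf Er_i\Big)^{d-1}\Big]\le C\delta.\quad■$$

LEMMA 6. *Statement* **III** *holds.*

Proof. The inner and outer parallel sets of a convex set are convex. The part of a convex surface inside a ball of radius $R$ has area at most $CR^{d-1}$. Hence

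$$\operatorname{vol}\{|y|\le R:\operatorname{dist}(y,\partial A)\le s\}\le CR^{d-1}s.\tag{17}$$

By (8), the map $u+\bar S(u)$ sends the ball $|u|\le R$ into the ball of radius $3R$. It sends the points of $\partial_sA$ in the former ball to within $C(s+\delta)R^2$ of $\partial(2A)$. Apply (9) and (17), and sum over dyadic $R$ with weights $R^{-k}$. This gives both bounds on $\nu$.

Next, $\bar\mu(A)=\Phi_V(\bar S(A\cap B))$ by (9), and $\bar S(A\cap B)\subset A\cup\partial_{C\delta}A$ by (8). Thus (17) gives $\bar\mu(A)\le\Phi_V(A)+C\delta$. The same argument applies to the complement of $A$. Finally, **I** and **II** with $A=\mathbb R^d$ show that $\bar\mu(B)\ge1-C\delta$. The two upper bounds therefore give the two-sided bound. ■

We return to the original parametrization.

THEOREM 1. *Under* **A1**–**A4**, *there is $C=C(d,M,\beta)$ such that for all $n$,*

$$\sup_{A\ \mathrm{convex}}\big|\mathbf P\big(n^{1/2}(t_n-t_0)\in A\big)-\Phi_\Sigma(A)\big|\le Cn^{-\beta/2}.$$

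Proof. Affine maps preserve convexity, and small $n$ are covered by enlarging $C$. Statement **I**, with $v=u_n$ and $s=\varepsilon$, gives

$$|\mathbf P(u_n\in A)-\mathbf E\mu(A)|\le C\mathbf E\mu^*(\partial_{25\varepsilon}A)+C\delta.$$

By **II** and **III**, the right hand side is at most $C\delta$, and $|\mathbf E\mu(A)-\Phi_V(A)|\le C\delta$. ■

COROLLARY. *If the subgradients are bounded by a constant near $t_0$, then* **A1** *and* **A2** *suffice. In particular,* (5) *holds under the conditions stated there.*

This follows from Lemma 1.

The exponent is sharp for every $\beta$. For $\beta=1$, take $f_i(t)=(t-Y_i)^2/2$ with random signs $Y_i$. The law of $t_n$ then has atoms of order $n^{-1/2}$. For $\beta<1$, take the median of a sample of odd size from a distribution function equal to $\frac12+t+|t|^{1+\beta}$ near $0$. The normal approximation to the binomial law gives

$$\mathbf P(n^{1/2}t_n\le1)=\Phi(2+2n^{-\beta/2})+O(n^{-1/2}),$$

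where $\Phi$ is the standard normal distribution function.

## 3. Estimated nuisance parameters

In this section we assume the following.

**B.** $f_i(t)=f(t,Z_i)$ and $g_i(t)=g(t,Z_i)$, where the $Z_i$ are i.i.d. with a fixed law. Conditions **A1** (with $\beta=1$) and **A2** hold, and $L_i\le M$.

In (2) we take $\widehat V=\widehat V_n(t_n)$ and $\widehat D=\widehat D_n(t_n)$, where

$$\widehat V_n(t)=\frac1n\sum g_i(t)g_i(t)^T,\qquad\widehat D_n(t)=\frac1n\sum m_n(t,Z_i),$$

and $m_n$ takes values in the symmetric matrices. If a matrix to be inverted is singular, $T_n$ is defined arbitrarily. Put $\widetilde D_n(t)=\mathbf E\widehat D_n(t)$. The next assumption describes a smooth kernel estimator with bandwidth $h=h_n$.

**K.** We have $h\to0$, $nh^3\ge\log n$ and $\widetilde D_n(t_0)\to D$. For $|t-t_0|\le h$, the function $m_n(\cdot,z)$ is $C^2$ and

$$|\nabla^jm_n(t,z)|\le Mh^{-1-j}\chi_n(z)\quad(j=0,1,2),\qquad|\widetilde D_n(t)-\widetilde D_n(t_0)|\le M|t-t_0|,$$

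where $0\le\chi_n\le1$ and $\mathbf E\chi_n(Z_1)\le Mh$.

Such an estimator exists for every loss satisfying **B** for which $G$ is $C^3$ near $t_0$. Take a smooth symmetric probability density $K_d$ supported in the open unit ball of $\mathbb R^d$, and put

$$m_n(t,z)=\nabla_t^2\int f(t+hv,z)K_d(v)\,dv=-\frac1h\int\big(g(t+hv,z)-g(t_0,z)\big)\nabla K_d(v)^T\,dv.\tag{18}$$

By Lemma 1, we can take $\chi_n(Z_i)$ proportional to $\omega_i(2h)$. Also $\widetilde D_n(t)=\int\nabla G(t+hv)K_d(v)\,dv$. Thus **K** holds for the stated bandwidths, and $\widetilde D_n(t_0)=D+O(h^2)$.

The random error of $\widehat D$ can be of order $(nh)^{-1/2}$, which is much larger than $n^{-1/2}$, and it depends on the same data as $t_n$. The next lemma shows that it does not affect the rate. We use the normalization and notation of Section 2, with $\delta=n^{-1/2}$. Constants may now depend on all the fixed quantities, but not on $n$ or $A$.

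LEMMA 7. *Assume* **B**. *Let $w_i=w^{(n)}(Z_i)$ be $d\times d$ matrices with $\mathbf E|w_i|\le C$ and $|w_i|\le Cn^{1/3}$. Put $W=n^{-1}\sum(w_i-\mathbf Ew_i)$. Suppose a random vector $v_n$ satisfies*

$$|v_n-(\mathrm{Id}+W)u_n|\le C\delta\langle u_n\rangle^2$$

*outside an event of probability $O(\delta)$. Then $|\mathbf P(v_n\in A)-\Phi_V(A)|\le C\delta$ for all convex $A$.*

Proof. *Step 1: reduction.* For $|w|\le1/2$ put $A_w=(\mathrm{Id}+w)^{-1}A$. For other $w$, define $A_w$ by first projecting $w$ onto the ball $|w|\le1/2$. In that ball, the map $(\mathrm{Id}+w)^{-1}(\mathrm{Id}+w')$ sends $A_{w'}$ onto $A_w$. It has operator norm at most $3$ and moves $u$ by at most $2|w-w'||u|$. Hence, for all $w$ and $w'$,

$$(A_w\triangle A_{w'})\cup\partial_sA_{w'}\subset\partial_{3s+2|w-w'|}A_w.\tag{19}$$

Since $\mathbf E|W|^2\le Cn^{-2/3}$, we have $|W|\le1/2$ outside an event of probability $O(\delta)$. Statement **I**, with $v=(\mathrm{Id}+W)^{-1}v_n$, gives

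$$|\mathbf P(v_n\in A)-\mathbf E\mu(A_W)|\le C\mathbf E\mu^*(\partial_{C\delta}A_W)+C\delta.\tag{20}$$

Define $\mu_0$ and $\mu_0^*$ like $\mu$ and $\mu^*$, but with the determinant (12) replaced by $n^dJ_{(1,\dots,d)}$. Tuples with repetitions carry expected mass $O(\delta)$, and $W$ is symmetric in the observations. So (20) and **II** remain true for $\mu_0$ and $\mu_0^*$. The weight $n^dJ_{(1,\dots,d)}$ is non-negative, depends only on $Z_1,\dots,Z_d$, and has mean $\det(\lambda\,\mathrm{Id}+\nabla\bar S)$.

*Step 2: conditioning on the large $w_i$.* Fix a large constant $b$. Let $j_*$ be the first $j\ge0$ for which $2^jb$ exceeds the bound $Cn^{1/3}$ on $|w_i|$. Put $p_j=\mathbf P(|w_1|>2^jb)$. Then

$$p_j\le\frac{C}{2^jb},\qquad\sum_j2^jp_j\le C.\tag{21}$$

Let $\mathcal G_j$ be the $\sigma$-field which records the indices $i>d$ with $|w_i|>2^jb$, together with the corresponding $Z_i$. Split $\{d+1,\dots,n\}$ into two halves. For $l=1,2$, let $\mathcal H_l$ be generated by $\mathcal G_0$ and all observations in the $l$th half.

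Let $\mathcal G$ be one of these $\sigma$-fields, with $j=0$ in the case of $\mathcal H_l$. Given $\mathcal G$ and $Z_1,\dots,Z_d$, the unrecorded observations are i.i.d., with the law of $Z_1$ conditioned on $|w_1|\le2^jb$. Let $N$ be their number. Since $n^{1/2}\xi_i$ is bounded, the conditional variance of $S(u)$ for $u\in B$ is

$$(N/n)\big(V+O(p_j+\delta R_n)\big).$$

The conditional mean is $\bar S(u)+\Delta+\Delta'(u)+O(\delta)$, where

$$\Delta=\sum_{i>d}\mathbf E(a_i\mid\mathcal G),\qquad\Delta'(u)=\sum_{i>d}\big[\mathbf E(\xi_i(u)-a_i\mid\mathcal G)-\mathbf E\xi_i(u)\big].$$

Both are sums of independent centred terms of size $O(\delta)$, because $\mathbf Ea_i=0$. By (6) and (7), $\mathbf E|\Delta'(u)|^2\le C\delta R_n$.

By Bernstein's inequality, for each $u\in B$ we have $|\Delta'(u)|\le n^{-1/5}$ and $N\ge n/4$ outside an event of probability $C\exp(-n^c)$. Off this event, Lemma 3 applies conditionally, provided $b$ and $C_1$ are large. It bounds the conditional expectations of $\eta_\varepsilon(S(u))$ and $\eta_\varepsilon^*(S(u))$ by $C\langle\Delta\rangle^k\langle u\rangle^{-k}$. If $\mathcal G=\mathcal G_j$, it also shows that the first of them differs from $\phi_V(\bar S(u))$ by at most $C\Theta_j\langle u\rangle^{-k}$, where

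$$\Theta_j=\langle\Delta\rangle^k\big(|\Delta|+(1-N/n)+p_j+n^{-1/5}\big).$$

All moments of $\Delta$ are bounded. For $\mathcal G_j$, the $i$th term of $\Delta$ is $O(\delta p_j)$ unless $|w_i|>2^jb$, so $\mathbf E|\Delta|^2\le Cp_j$. Moreover, $n-d-N$ is binomial with success probability $p_j$. The inequalities of Bernstein and Hölder now give

$$\|\Theta_j\|_2\le C\big(p_j^{1/2}+n^{-1/5}\big).$$

The conditional bounds do not involve $Z_1,\dots,Z_d$. We may therefore multiply them by $n^dJ_{(1,\dots,d)}$, take expectations and integrate over $u$. The exceptional events contribute $O(1/n)$, because the kernels are bounded by $C\varepsilon^{-d}$. Using $\det\nabla\bar S\le\det(\mathrm{Id}+\nabla\bar S)$ and the Cauchy–Schwarz inequality, we obtain two estimates. For every $\mathcal H_l$-measurable random set $E$,

$$\mathbf E(\mu_0+\mu_0^*)(E)\le C\|\nu(E)\|_2+C/n.\tag{22}$$

For every $\mathcal G_j$-measurable random function $\Psi$ with $|\Psi|\le1$,

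$$\Big|\mathbf E\int\Psi\,d(\mu_0-\bar\mu)\Big|\le C\big(p_j^{1/2}+n^{-1/5}\big)\Big\|\int|\Psi|\,d\nu\Big\|_2+C/n.\tag{23}$$

*Step 3: removing $W$ one level at a time.* Let $W_j$ be the centred version of

$$n^{-1}\sum_{i>d}w_i1\{|w_i|>2^jb\}.$$

Both $W_j$ and $W_{j+1}$ are $\mathcal G_j$-measurable. Also $W_{j_*}=0$ and $\|W_j-W_{j+1}\|_2\le C\delta2^jp_j^{1/2}$.

We have $W-W_0=U_1+U_2+O(n^{-2/3})$, where $U_l$ is the centred contribution of the terms with $|w_i|\le b$ in the $l$th half. Thus $\|U_l\|_2\le C\delta$. By (19),

$$(A_W\triangle A_{W_0})\cup\partial_{C\delta}A_W\subset E_1\cup E_2,\qquad E_l=\partial_{C'(\delta+|U_l|)}A_{W_0}.$$

The set $E_l$ is $\mathcal H_l$-measurable, and $\|\nu(E_l)\|_2\le C\delta$ by **III**. So (20) and (22) give

$$\mathbf P(v_n\in A)=\mathbf E\mu_0(A_{W_0})+O(\delta).$$

Apply (23) to the difference of the indicators of $A_{W_j}$ and $A_{W_{j+1}}$, and sum over $j<j_*$. By (19), **II** and **III**,

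$$|\mathbf E(\mu_0-\bar\mu)(A_{W_0})|\le C\delta+C\delta\sum_{j<j_*}\big(p_j^{1/2}+n^{-1/5}\big)\big(1+2^jp_j^{1/2}\big).$$

The sum is bounded, by (21) and because $2^{j_*/2}\le Cn^{1/6}$. In view of **III**,

$$\mathbf P(v_n\in A)=\mathbf E\Phi_V(A_{W_0})+O(\delta).$$

Finally, for $|w|\le1/2$, $\Phi_V(A_w)$ is the probability of $A$ under the normal law with variance $(\mathrm{Id}+w)V(\mathrm{Id}+w)^T$. Its first two derivatives in $w$ are bounded uniformly in $A$. Hence, for all $w$, $\Phi_V(A_w)-\Phi_V(A)$ is a linear function of $w$ plus $O(|w|^2)$. Since $\mathbf EW_0=0$ and $\mathbf E|W_0|^2\le Cn^{-2/3}$, the result follows. ■

THEOREM 2. *Assume* **B** *and* **K**. *Let $\widetilde\Sigma_n=\widetilde D_n(t_0)^{-1}V\widetilde D_n(t_0)^{-1}$, and let $\mathcal N$ have law $\Phi_\Sigma$. Then*

$$\sup_{A\ \mathrm{convex}}\Big|\mathbf P(T_n\in A)-\mathbf P\big((H\widetilde\Sigma_nH^T)^{-1/2}H\mathcal N\in A\big)\Big|=O(n^{-1/2}).$$

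*In particular, the standard normal approximation to $T_n$ over convex sets, and the $\chi^2(p)$ approximation to the distribution function of $|T_n|^2$, have error*

$$O\big(n^{-1/2}+|\widetilde D_n(t_0)-D|\big).$$

Proof. In the original coordinates, $u_n=n^{1/2}D^{1/2}(t_n-t_0)$. By **I**, $|t_n-t_0|\le C\delta R_n\le h$ outside an event of probability $O(\delta)$. We establish three further bounds outside such an event.

First, the summands $\nabla m_n(t,Z_i)$ have size $O(h^{-2})$ and variance $O(h^{-3})$. For $x\ge1$, Bernstein's inequality gives

$$\mathbf P\big(|\nabla\widehat D_n(t)-\nabla\widetilde D_n(t)|>x\big)\le C\exp(-cnh^3x)\le Cn^{-cx}.$$

Apply this with a large constant $x$ on an $h^3$-net of the ball $|t-t_0|\le h$. The bound on $\nabla^2m_n$ extends it to the whole ball. Together with **K**, this yields

$$|\widehat D_n(t_n)-\widehat D_n(t_0)|\le C\delta|u_n|.$$

Second, for $|t-t_0|<R\delta$ we have $|\widehat V_n(t)-\widehat V_n(t_0)|\le Cn^{-1}\sum\omega_i(R\delta)$. By Lemma 1, this bound has mean $O(R\delta)$ and variance $O(R\delta/n)$. So it exceeds $C'R\delta$ with probability $O(\delta/R)$. Summing over dyadic $R\le CR_n$, we obtain

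$$|\widehat V_n(t_n)-\widehat V_n(t_0)|\le C\delta\langle u_n\rangle.$$

Third, let $\Xi=(\widehat D_n(t_0)-\widetilde D_n(t_0),\ \widehat V_n(t_0)-V)$. This is a centred sum whose terms and total variance are both $O(n^{-2/3})$. Bernstein's inequality gives $|\Xi|^2\le\delta$.

Now write $T_n=\Gamma(\widehat D,\widehat V)u_n$, where $\Gamma$ is smooth and its values have rank $p$ near $(D,V)$. Put $\Gamma_n=\Gamma(\widetilde D_n(t_0),V)$ and $\Gamma_n^+=\Gamma_n^T(\Gamma_n\Gamma_n^T)^{-1}$. Then $T_n=\Gamma_nv_n$, where

$$v_n=u_n+\Gamma_n^+\big(\Gamma(\widehat D,\widehat V)-\Gamma_n\big)u_n.$$

Taylor's formula and the three bounds give $v_n=(\mathrm{Id}+W)u_n+O(\delta\langle u_n\rangle^2)$. Here $W$ is the image of $\Xi$ under a non-random linear map of bounded norm. The corresponding summands satisfy $|w_i|\le C(1+\chi_n(Z_i)/h)$. Hence $\mathbf E|w_i|\le C$ and $|w_i|\le Cn^{1/3}$. Apply Lemma 7 to the convex set $\{v:\Gamma_nv\in A\}$. ■

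## 4. Regularity conditions and rates of convergence

We now check the assumptions in particular models. For the criterion (3),

$$L_i^0\le|X_i|,\qquad\omega_i(r)\le|X_i|\,1\{|Y_i-t_0^TX_i|\le r|X_i|\}.\tag{24}$$

Whenever the estimator (4) is used, we assume the following.

**KS.** The kernel $K$ is a symmetric, compactly supported $C^2$ probability density. The bandwidth satisfies $h\to0$ and $nh^3\ge\log n$.

If $X$ is bounded, the derivative bounds in **K** then hold with $\chi_n=1\{|Y-t_0^TX|\le Ch\}$.

### 4.1. *Regression model*

The pairs $(Y_i,X_i)$ are independent. The $X_i$ may be non-random, and the conditional quantiles need not be linear.

**R1.** $n^{-1}\sum\mathbf E|X_i|^3\le M$. Given $X_i=x$, the response $Y_i$ has a density $q_i(y|x)\le M$ which is Lipschitz in $y$ with constant $M$.

**R2.** $G(t_0)=0$, and the matrices $D=n^{-1}\sum\mathbf Eq_i(t_0^TX_i|X_i)X_iX_i^T$ and $V$ satisfy **A2**.

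**R3.** The pairs are i.i.d. with a fixed law, and $X$ is bounded. The second derivative $q''(y|x)$ with respect to $y$ is continuous in $y$ and uniformly bounded.

THEOREM 3. *Under* **R1** *and* **R2**, *the bound* (5) *holds, with a constant depending only on $d$ and $M$. If* **R3** *and* **KS** *also hold and $\widehat D$ is given by* (4), *then the normal approximation to $T_n$ and the $\chi^2(p)$ approximation to $|T_n|^2$ have error $O(n^{-1/2}+h^2)$.*

Proof. We have

$$G(t)=\frac1n\sum\mathbf E\big[\big(\mathbf P(Y_i<t^TX_i\mid X_i)-\alpha\big)X_i\big].$$

So **R1** and **R2** give **A1** with $\beta=1$. By (24), **A3** holds and $\mathbf EL_i\omega_i(r)\le4Mr\mathbf E|X_i|^3$, which gives **A4**. Thus Theorem 1 applies.

For the second assertion, $\mathbf E\chi_n=O(h)$ and

$$\widetilde D_n(t)=\mathbf E\Big[XX^T\int K(s)\,q(t^TX+hs|X)\,ds\Big].$$

This function is Lipschitz in $t$, uniformly in $n$. Taylor's formula gives

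$$\widetilde D_n(t_0)=D+h^2\Lambda+o(h^2),\qquad\Lambda=\tfrac12\int s^2K(s)\,ds\ \mathbf Eq''(t_0^TX|X)XX^T.$$

Apply Theorem 2. ■

For probabilities of convex sets, the first assertion removes the logarithm from Portnoy's rate. It also dispenses with the bounded design, the condition of Cramér type and the correct specification.

COROLLARY. *Assume* **R1**–**R3** *and* **KS**. *If $h=O(n^{-1/4})$, the $\chi^2$ approximation has error $O(n^{-1/2})$. If $h\asymp n^{-1/5}$, $p=1$ and $HD^{-1}\Lambda\Sigma H^T\ne0$, its uniform error is of exact order $n^{-2/5}$.*

For the last assertion, note that the normal variable in Theorem 2 has variance

$$1+2h^2\,\frac{HD^{-1}\Lambda\Sigma H^T}{H\Sigma H^T}+o(h^2).$$

Under these assumptions, the two errors compared by Niemiro (1995) thus come in the opposite order. At the bandwidth which is best for estimating $D$, the nuisance parameter is the main source of error. We do not claim that $n^{-1/2}$ is the best rate for two-sided tests in particular models. Further cancellation can occur there (Hall and Sheather 1988, Portnoy 2012).

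### 4.2. *Discrimination model*

Let $J=\pm1$ be a class label, with $\mathbf P(J=j)=\pi_j$, and let $\widetilde X\in\mathbb R^{d-1}$ be a vector of features. The observations are i.i.d. We use (3) with $Y=1$ and $X^T=J(1,\widetilde X^T)$. Now $Y$ has no conditional density, so Theorem 3 does not apply.

**D1.** The class-conditional densities $q_j$ of $\widetilde X$ are $C^1$, and $q_j(x)+|\nabla q_j(x)|\le M\langle x\rangle^{-\gamma}$ for some $\gamma>d+2$.

**D2.** $G(t_0)=0$, the last $d-1$ components of $t_0$ are not all zero, and $D$ and $V$ are positive definite.

Condition **D1** covers non-degenerate normal classes with arbitrary means and covariance matrices, as well as finite mixtures of them. Elliptical symmetry is not needed.

THEOREM 4. *Under* **D1** *and* **D2**, *the bound* (5) *holds. Suppose in addition that the $q_j$ are $C^2$ with compact support,* **KS** *holds, and $\widehat D$ is given by* (4). *Then the normal approximation to $T_n$ and the $\chi^2(p)$ approximation to $|T_n|^2$ have error $O(n^{-1/2}+h^2)$.*

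Proof. Write $x=(x_1,x')$ and $t=(\tau_0,\tau_1,\tau')$. Rotate the features so that $\tau_1>0$ and $\tau'=0$ at $t_0$. For $t$ near $t_0$, the equation $t^TX=y$ in class $j$ reads

$$x_1=c_j=(jy-\tau_0-\tau'^Tx')/\tau_1.$$

Put

$$D(t,y)=\sum_{j=\pm1}\frac{\pi_j}{\tau_1}\int\binom1x\binom1x^{T}q_j(x)\Big|_{x_1=c_j}\,dx'.$$

Differentiating $G(t)=\mathbf E(1\{t^TX>1\}-\alpha)X$ under the integral over $x'$ gives $\nabla G(t)=D(t,1)$. The first derivatives of $c_j$ in $(t,y)$ are $O(\langle x\rangle)$. So the integrand above and its first derivatives are dominated by $C\langle x'\rangle^{3-\gamma}$, which is integrable. This justifies the differentiation and shows that $\nabla G$ is Lipschitz near $t_0$. Hence **A1** holds with $\beta=1$.

Condition **A3** follows from $\gamma>d+2$. For small $r$, the event in (24) confines $x_1$ to an interval of length $Cr\langle x'\rangle$. Therefore

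$$\mathbf EL_i\omega_i(r)\le Cr\int\langle x'\rangle^{3-\gamma}\,dx',$$

which gives **A4**. Thus Theorem 1 applies.

Under the additional assumptions, $X$ is bounded, $\mathbf E\chi_n=O(h)$, and $D(t,y)$ is $C^2$ near $(t_0,1)$. Since $\widetilde D_n(t)=\int K(s)D(t,1-hs)\,ds$, condition **K** holds and $\widetilde D_n(t_0)=D+O(h^2)$. Apply Theorem 2. ■

### 4.3. *Other criteria*

Let $\varrho$ now be any Lipschitz convex function on $\mathbb R^l$, with subgradient $\psi$. Consider i.i.d. functions

$$f_i(t)=a^Tt+\varrho(Y_i-X_it),$$

where $a$ is a fixed vector and $X_i$ is a bounded random $l\times d$ matrix. This includes the spatial median and multivariate regression in an arbitrary norm. It also includes sample average approximations of two-stage linear programs with fixed costs and fixed complete recourse.

Suppose $Y$ has a $C^2$ conditional density $q(y|x)$ whose first and second derivatives in $y$ have $L^1$ norms bounded uniformly in $x$. Then

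$$G(t)=a-\mathbf E\Big[X^T\int\psi(y)\,q(y+Xt|X)\,dy\Big].$$

Taylor's formula in $L^1$ gives **A1**, with $\beta=1$, at any zero $t_0$ of $G$. By the Corollary to Theorem 1, the bound (5) holds whenever $D$ and $V$ are positive definite, whatever the set of points at which $\varrho$ fails to be differentiable.
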